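\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}[algorithm]{Theorem}
\newtheorem{lemma}[algorithm]{Lemma}
\newtheorem{proposition}[algorithm]{Proposition}
\newtheorem{definition}[algorithm]{Definition}
\newtheorem{examples}[algorithm]{Examples}
\newtheorem{remark}[algorithm]{Remark}

\newcommand{\Ring}{\mathfrak{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MM}{\mathrm{MM}_{\omega}}
\DeclareMathOperator{\Low}{Low}

\title{Short proofs for the multiplication of a $2\times2$ block matrix
by its adjoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dumas, Pernet and Sedoglavic showed that, over a ring with involution and
given a skew-unitary matrix, a $2\times2$ block matrix can be multiplied by
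its adjoint with five block products, three of them recursive.
They also showed that, over a field, no non-commutative bilinear algorithm
does this with four products and the adjoint of one of them.
We give short, self-contained proofs of both theorems.
The correctness of the algorithm follows from a closed form for one partial
sum, and its cost from a geometric series.
The lower bound follows from counting linear equations, in a stronger form:
for blocks with at least two rows, the number of products plus the number of
adjoints of products is at least six.
Finally, over a field of characteristic other than two and given a
skew-unitary matrix, four products and two adjoints suffice.
\end{abstract}

\tableofcontents

\section{Introduction}

Since Strassen's discovery~\cite{Strassen} that seven products suffice for
$2\times2$ matrices, the cost of a problem in linear algebra has usually been
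measured against the cost $\MM(n)=O(n^\omega)$ of a general $n\times n$
product. The problem considered here is the product $AA^*$ of a matrix by its
adjoint, for instance its transpose or its conjugate transpose.
Cutting $A$ into four blocks gives four recursive and two general products,
and the leading term $\frac{2}{2^\omega-4}\MM(n)$~\cite[\S~6.3.1]{DGP}.

When the ring admits a matrix $Y$ with $YY^*=-I$, Dumas, Pernet and Sedoglavic
save one recursive product and reach $\frac{2}{2^\omega-3}\MM(n)$.
They did so first for transposition~\cite{DPS20}, starting from Winograd's
variant~\cite{Win77} of Strassen's algorithm, and then for any involutive
antihomomorphism~\cite[\S~3]{DPS}.
The second paper also excludes bilinear algorithms with four products and one
adjoint~\cite[\S~5]{DPS}.
For transposition and a scalar square root of $-1$,
Rosowski~\cite[Theorem~6]{Ros} gave other five-product formulas, with twelve
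block additions as written, against nine in~\cite{DPS}.
More recent work treats $4\times4$ blocks over the reals, where no such $Y$
exists~\cite{RZL,KGP,YJ}.

This note revisits the two theorems of~\cite{DPS} as follows.
\begin{enumerate}
\item The five-product algorithm is verified in~\cite{DPS} by introducing two
  auxiliary products, expanding, and tracking cancellations between them and
  their adjoints. We verify the same algorithm, over the same rings, in three
  lines. The first line evaluates the partial sum shared by the two lower
  output blocks, and each of these blocks then takes one line.
  This sum is inherited from Winograd's variant.
\item The lower bound is proved in~\cite{DPS} with de~Groote's
  method~\cite{deG}: normal forms under isotropies, followed by a long case
  analysis on minors of $4\times4$ matrices. We only count linear equations.
  The argument works over any field and has no cases.
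  It also covers algorithms that multiply blocks on the right by constant
  matrices, as the five-product algorithm does.
\item The case of four products with several adjoints is left open
  in~\cite[\S~8]{DPS}. We observe that it cannot be excluded in general: two
  adjoints suffice, given $Y$, in characteristic other than two.
\end{enumerate}

The tools of the lower bound are not new. The counting is the substitution
method of Pan~\cite{Pan}. For vectors of length two, Lemma~\ref{lem:three} is
the known fact that three entries of a $2\times2$ product require six bilinear
multiplications (see~\cite{Bla}); this partial product is the one studied by
Bini et al.~\cite{BCRL}. Reading a general product in the off-diagonal entries
of the blocks is the device of~\cite[Theorem~7]{Ros}; see
also~\cite[\S~2.1]{YJ}. Our point is that these two ideas already give the
whole lower bound of~\cite{DPS}.

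Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:algo} proves the upper bound and
Section~\ref{sec:min} the lower bound.
The two proofs are independent of each other.

\section{Preliminaries}\label{sec:prelim}

Let $\Ring$ be a ring with unit, not necessarily commutative.
The following notions are those of~\cite[\S~2]{DPS}.

\begin{definition}
An \emph{involutive matrix antihomomorphism} sends each
$A\in\Ring^{m\times n}$ to its \emph{adjoint} $A^*\in\Ring^{n\times m}$, in
such a way that, whenever the dimensions match,
\[
A^{**}=A,\quad (A+B)^*=A^*+B^*,\quad (AB)^*=B^*A^*,\quad
\begin{pmatrix}A&B\\C&D\end{pmatrix}^{\!*}
=\begin{pmatrix}A^*&C^*\\B^*&D^*\end{pmatrix}.
\]
A square matrix $Y$ is \emph{skew-unitary} if $YY^*=-I$.
\end{definition}

\begin{examples}
For transposition over $\CC$, the matrix $iI$ is skew-unitary.
In a field of positive characteristic, the prime field contains $\alpha,\beta$
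with $\alpha^2+\beta^2=-1$, and
$\left(\begin{smallmatrix}\alpha&\beta\\-\beta&\alpha\end{smallmatrix}\right)$
is skew-unitary for transposition and for conjugate
transposition~\cite[\S~4]{DPS}.
\end{examples}

By the block rule, the $(i,j)$ entry of $A^*$ is $a_{ji}^*$.
A self-adjoint matrix $M$ is thus determined by its lower triangular part
$\Low(M)$. For
$A=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$, cut into four
blocks of equal size, computing $AA^*$ therefore amounts to computing
\begin{equation}\label{eq:target}
C_{11}=aa^*+bb^*,\qquad C_{21}=ca^*+db^*,\qquad C_{22}=cc^*+dd^*.
\end{equation}

Costs are counted in ring operations, the adjoint of a scalar being one of
them. To give a meaning to constant factors we write, as
in~\cite[\S~4.1]{DPS20},
\begin{equation}\label{eq:MM}
\MM(n)=\gamma n^\omega+o(n^\omega),\qquad \omega>2,
\end{equation}
for the available bound on the cost of a general product over $\Ring$.

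\section{The product by the adjoint in five multiplications}\label{sec:algo}

Algorithm~\ref{alg:five} is the algorithm of~\cite[\S~3]{DPS}, with the same
names for the intermediate results.

\begin{algorithm}[htb]
\caption{Five-product algorithm of Dumas, Pernet and Sedoglavic}
\label{alg:five}
\begin{algorithmic}
\Require $A=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)
  \in\Ring^{m\times n}$ with $m,n$ even; $Y$ skew-unitary of order $n/2$.
\Ensure $\Low(AA^*)$.
\State $S_1\gets(c-a)Y$,\quad $S_2\gets d-cY$,\quad $S_3\gets S_1-d$,\quad
  $S_4\gets S_3+b$
\State $P_1\gets aa^*$,\quad $P_2\gets bb^*$,\quad $P_5\gets S_3S_3^*$
  \Comment{recursive, lower parts only}
\State $P_3\gets dS_4^*$,\quad $P_4\gets S_1S_2^*$
  \Comment{general products}
\State $U_1\gets P_1+P_5$,\quad $U_3\gets P_1+P_2$
  \Comment{lower parts only}
\State Recover the self-adjoint matrix $U_1$ from $\Low(U_1)$
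\State $U_2\gets U_1+P_4$,\quad $U_4\gets U_2+P_3$
\State $U_5\gets U_2+P_4^*$ \Comment{lower part only}
\State \Return
  $\left(\begin{smallmatrix}\Low(U_3)&0\\U_4&\Low(U_5)\end{smallmatrix}\right)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[\S~3]{DPS}}]\label{thm:five}
Algorithm~\ref{alg:five} is correct over any ring with an involutive matrix
antihomomorphism. If~\eqref{eq:MM} holds and the ring admits a skew-unitary
matrix of some order $k\geq1$, then its recursive application multiplies an
$n\times n$ matrix by its adjoint in at most
\[
\frac{2}{2^\omega-3}\,\MM(n)+o(n^\omega)
\]
ring operations.
\end{theorem}

\begin{proof}
\emph{Correctness.} By definition $U_3=C_{11}$.
Since $S_3=S_1-d$ and $S_2+S_3=-aY$, we have
$P_4+P_5=S_1(S_2+S_3)^*-dS_3^*=-S_1(aY)^*-dS_3^*$.
Using $YY^*=-I$ in the first and third lines below, we get
\begin{alignat*}{2}
U_2&=aa^*+(c-a)a^*-dS_3^* &&=ca^*-dS_3^*,\\
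U_4&=ca^*+d(S_4-S_3)^* &&=ca^*+db^*,\\
U_5&=ca^*+d(S_1-S_3)^*+c(c-a)^* &&=cc^*+dd^*.
\end{alignat*}
Here the second line adds $P_3=dS_4^*$ to the first, and the third adds
$P_4^*=dS_1^*-cYS_1^*$ to the first. Hence $U_4=C_{21}$ and $U_5=C_{22}$.

\emph{Cost.} For $n<2k$ use the classical product.
Otherwise let $h=k\lfloor n/(2k)\rfloor$, and apply the algorithm to the
leading $2h\times2h$ submatrix. The fewer than $2k$ remaining rows and columns
are handled classically in $O(n^2)$ operations.
Take for $Y$ any skew-unitary matrix of order $h$ that can be applied in
$o(h^\omega)$ operations. The block diagonal matrix made of copies of the
given one always qualifies, as it costs $O(h^2)$.

Fix $\varepsilon>0$. Apart from its three recursive calls, a call of order $n$
costs at most $(2\gamma+\varepsilon)(n/2)^\omega+Kn^2$, for a constant $K$
independent of $n$. At depth $j$ there are at most $3^j$ calls, each of order
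at most $n/2^j$. The total is thus at most
\[
(2\gamma+\varepsilon)\Bigl(\frac n2\Bigr)^{\omega}
 \sum_{j\geq0}\Bigl(\frac3{2^\omega}\Bigr)^{j}
+Kn^2\sum_{j\geq0}\Bigl(\frac34\Bigr)^{j}
=\frac{2\gamma+\varepsilon}{2^\omega-3}\,n^\omega+4Kn^2 .
\]
As $\omega>2$ and $\varepsilon$ is arbitrary, the bound follows.
\end{proof}

\section{A minimality result for products and adjoints}\label{sec:min}

In this section $\F$ is any field, $\lambda\mapsto\overline\lambda$ is an
automorphism of $\F$ of order one or two, and $A^*=\overline{A}^{\intercal}$.
The blocks $a,b,c,d$ of $A$ range over $\F^{p\times q}$, for fixed $p\geq2$
and $q\geq1$.

\begin{definition}\label{def:scheme}
A \emph{block product} is a map $A\mapsto L(A)R(A)^*$, where each of $L(A)$
and $R(A)$ has the form $a\Lambda_1+b\Lambda_2+c\Lambda_3+d\Lambda_4$ with
constant matrices $\Lambda_i\in\F^{q\times q}$.
A \emph{$(t,s)$-scheme} expresses the three blocks~\eqref{eq:target}, for all
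$A$, as fixed $\F$-linear combinations of $t$ block products and of the
adjoints of $s$ of them.
\end{definition}

A non-commutative bilinear algorithm run on the pair $(A,A^*)$ multiplies
linear combinations of $a,b,c,d$ by linear combinations of $a^*,b^*,c^*,d^*$.
These are the block products in which all the $\Lambda_i$ are scalar matrices.
The algorithms excluded in~\cite[\S~5]{DPS} are therefore $(4,1)$-schemes.
Algorithm~\ref{alg:five} is a $(5,1)$-scheme, for any skew-unitary $Y$.

\begin{theorem}\label{thm:six}
For blocks with at least two rows, over any field, every $(t,s)$-scheme
satisfies $t+s\geq6$. In particular, four block products and the adjoint of
one of them never suffice.
\end{theorem}

\begin{remark}
The condition $p\geq2$ is what makes the problem non-commutative, and it
cannot be dropped. For transposition with $p=q=1$ and $i^2=-1$, the identity
$a^2+b^2=(a+ib)(a-ib)$ leads to four products and no
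adjoint~\cite[\S~5]{DPS}.
\end{remark}

\subsection{The cost of three inner products}

For $u,v\in\F^N$, write $u\cdot v=\sum_\ell u_\ell v_\ell$.

\begin{lemma}\label{lem:three}
Let $x=(x_1,x_2)$ and $y=(y_1,y_2)$ range over $\F^N\times\F^N$.
If $x_1\cdot y_1$, $x_2\cdot y_1$ and $x_2\cdot y_2$ are linear combinations
of $r$ products $f_\ell(x)g_\ell(y)$ of linear forms, then $r\geq3N$.
\end{lemma}

\begin{proof}
If all the $f_\ell$ vanish at $(x_1,0)$, then $x_1\cdot y_1=0$ for every
$y_1$, so $x_1=0$. After renumbering, the forms $x_1\mapsto f_\ell(x_1,0)$
with $1\leq\ell\leq N$ are thus linearly independent.

Suppose that $r<3N$. The forms $g_{N+1},\dots,g_r$ are fewer than $2N$, so
they have a common zero $y\neq0$. Choose $x_2$ such that $x_2\cdot y_1$ or
$x_2\cdot y_2$ is nonzero, and then solve $f_1(x)=\dots=f_N(x)=0$ for $x_1$.
At $(x,y)$ all $r$ products vanish, but one of the three inner products does
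not. This is a contradiction.
\end{proof}

\subsection{Application to the product by the adjoint}

\begin{proof}[Proof of Theorem~\ref{thm:six}]
The adjoint of $LR^*$ is $RL^*$. Hence $C_{11}$, $C_{21}$ and $C_{22}$ are
linear combinations of $t+s$ block products.

Given $x_1,x_2,y_1,y_2\in\F^{2q}$, let the $i$th block row of $A$ have first
row $x_i$, second row $\overline{y_i}$, and zeros elsewhere.
The $(1,2)$ entry of $C_{ij}$ is then $x_i\cdot y_j$.
In a block product $LR^*$, the first row of $L$ is linear in $x$ and the
second column of $R^*$ is linear in $y$. Its $(1,2)$ entry is thus a sum of
$q$ products $f(x)g(y)$ of linear forms.
Lemma~\ref{lem:three} with $N=2q$ gives $(t+s)q\geq6q$.
\end{proof}

\subsection{Four products with two adjoints}

The bound of Theorem~\ref{thm:six} can also be met with $t=4$.
It is enough to symmetrize the commutative formula recalled above, much as in
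the 2M method of~\cite[\S~6.1]{DPS}.

\begin{proposition}\label{prop:four}
If $\F$ has characteristic other than two and $Y\in\F^{q\times q}$ is
skew-unitary, then there is a $(4,2)$-scheme.
\end{proposition}

\begin{proof}
Take the products $ca^*$, $db^*$, $Q_1=(a+bY)(a-bY)^*$ and
$Q_2=(c+dY)(c-dY)^*$. The first two add up to $C_{21}$.
With $Z=bYa^*$ we have $Q_1=C_{11}+Z-Z^*$, so $C_{11}=\frac12(Q_1+Q_1^*)$.
In the same way $C_{22}=\frac12(Q_2+Q_2^*)$.
\end{proof}

For transposition over $\CC$ and $Y=iI$, all the coefficients are scalars, so
this scheme lies in the bilinear model of~\cite{DPS}.

\section{Perspective}

Over a field, Theorem~\ref{thm:six} shows that Algorithm~\ref{alg:five}
minimizes the combined number of products and adjoints among the schemes of
Definition~\ref{def:scheme}. By Proposition~\ref{prop:four}, it does not in
general minimize the number of products alone. Its advantage is that three of
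its five products are recursive, whereas the four products of
Proposition~\ref{prop:four} are general ones.

Our lower bound concerns one level of $2\times2$ splitting.
It says nothing about finer splittings, and it does not show that the factor
$\frac{2}{2^\omega-3}$ is optimal. For $4\times4$ blocks over the reals, lower
bounds on the number of general products are given in~\cite{YJ}.

\end{document}
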